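# Optimal Label Recovery When the Crowd Can Be Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

In the isotonic model of crowdsourcing, $n$ workers with an unknown ranking each answer a fraction $\lambda$ of $d$ tasks, with abilities that vary from task to task. The labels can be recovered in polynomial time at the optimal rate $d/\lambda$, provided that the tasks are binary and that no worker is ever worse than chance. We remove both restrictions. The answers range over a set of any size, and the most popular answer may be wrong on every task. We assume that the odds of the correct answer against each wrong answer rise with the rank of the worker, and that the correct answer has probability at least some $\kappa>0$.

We give a polynomial-time procedure that attains the rate $d/\lambda$ up to a factor polynomial in $\log(nd)$ and $1/\kappa$, whatever the number of possible answers. For fixed $\kappa$, it asks a verifier to check only polylogarithmically many answers. It needs no check if the correct answer is the most likely one for every worker. The rate is optimal, and with gold questions fixed in advance one would need nearly $n\lambda$ of them to reach it.

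**Keywords:** Crowdsourcing, Isotonic, Multiclass, Verification, Minimax

## 1. Introduction

Aggregating a crowd is most delicate on hard questions. Such questions usually have many possible answers, and the mistakes on them are systematic: a misconception can attract more votes than the truth, even among good workers. No vote with nonnegative weights can then succeed. Yet the data still carry information, because better workers lean toward the correct answer more than weaker workers do. This paper shows how to extract that information at the optimal rate when nobody knows who the better workers are.

Most of the theory for more than two answers concerns the model of Dawid and Skene (1979), in which a worker behaves identically on all tasks with the same label (Zhang et al., 2016; Gao et al., 2016). Permutation-based models replace this assumption by a shape constraint: the workers are ranked, and a better worker is more accurate on every task. With known labels, these models are well understood (Liu and Moitra, 2020; Pilliat et al., 2023, 2024). See Carpentier and Verzelen (2025) for a survey.

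### 1.1. The Isotonic Model and Its Two Restrictions

Shah et al. (2020) introduced the version with unknown labels. Worker $i$ answers task $k$ with probability $\lambda$, and then reports the label $x^*_k\in\{-1,1\}$ with probability $(1+M_{ik})/2$. For bi-isotonic $M$, they proved that the minimax risk for the loss $\sum_{i,k}M_{ik}^2\mathbf 1\{\hat x_k\ne x_k^*\}$ is $d/\lambda$ up to logarithms. Pilliat (2025) attained this rate in polynomial time, assuming only that the columns of $M$ are nondecreasing in an unknown order of the workers.

Both results assume binary labels, a limitation that Shah et al. ask to see removed. Both also assume $M\ge0$. This is essential to the method of Pilliat (2025), since it makes every significant vote with nonnegative weights correct, however the weights were chosen.

### 1.2. Our Contributions

We work under the rising selection ratio condition of Love (1997), a nonparametric model for multiple-choice tests. For two answers, this condition is exactly isotonicity.

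1. **Label recovery.** Our procedure, Select and Contrast (**SAC**), attains the rate $d/\lambda$ in polynomial time, for any number of answers and with possibly wrong majorities (Theorem 1). It uses polylogarithmically many yes/no checks. It uses none when the truth is every worker's most likely answer, and so recovers the rate of Pilliat (2025) as a special case.
2. **Stability.** The guarantee depends on the noise only through its operator norm. It therefore covers dependent noise and misspecified models (Theorem 2).
3. **Lower bounds.** The rate is optimal. Checks become necessary as soon as a wrong answer may be more likely than the truth, and choosing them in advance is exponentially more costly (Theorem 3).
4. **Worker selection.** The main tool finds the best $m$ workers, for any $m$, up to a total squared error $d/\lambda$ (Theorem 4). When $\lambda$ is small, most workers have answered none of the checked tasks.

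To our knowledge, these are the first minimax rates for label recovery in a permutation-based model with more than two answers.

### 1.3. Technical Overview

The probability of a wrong answer need not be monotone in skill, so singular vectors of the data need not be monotone either. We use spectral methods only to form groups of similar workers, and we order these groups with checks.

The answer distributions of the workers lie on a curve that is bi-Lipschitz to the monotone curve of their accuracies. This has two consequences. The part of the curve inside any ball is covered by few much smaller balls. Also, the Frobenius and operator norms are comparable on every subset of workers. The first property yields a partition into few clusters. The second shows that the workers misplaced in a cluster have a total squared error at the noise level, however strong the signal is.

Two distant clusters are compared by checking answers on which they differ. This settles all workers except those near the $m$-th best. We then halve the radius and repeat. Finally, each task is decoded by contrasting the best $m$ workers with the worst $m$, for dyadic $m$.

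## 2. Problem Formulation

### 2.1. General Setting for the Rising-Odds Model

There are $n\ge2$ workers and $d$ tasks. Task $k$ has a label $x_k^*\in[L]$, where $L\ge2$ is arbitrary. Independently for each pair $(i,k)$, we observe with probability $\lambda$ one answer $Y_{ik}$, drawn from an unknown distribution $p_{ik}$ on $[L]$. Otherwise $Y_{ik}=0$.

For distributions $p,p'$ and $a\in[L]$, write
$$p\preceq_a p'\quad\text{if}\quad p'(a)\,p(b)\ge p(a)\,p'(b)\ \text{ for all } b .$$
Fix $\kappa\in(0,1/2]$ and $\Omega\in[1,1/\kappa]$. A sequence $(p_1,\dots,p_n)$ of distributions is *compatible with $a$* if, for all $i<j$ and all $b$, respectively all $i$ and all $b$,
$$p_i\preceq_a p_j,\qquad\text{and}\qquad p_i(a)\ge\kappa,\quad p_i(b)\le\Omega\,p_i(a). \tag{1}$$

**Model.** There is an unknown ordering of the workers in which $(p_{1k},\dots,p_{nk})$ is compatible with $x^*_k$ for every $k$.

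We index the workers in this order, from worst to best. The procedure does not use the indexing, but it knows $\lambda,\kappa,\Omega$. For $\Omega=1/\kappa$, the last condition in (1) is vacuous. For $\Omega=1$, it says that the truth is a most likely answer of every worker.

The binary isotonic model is the case $L=2$, $\kappa=1/2$, $\Omega=1$. Rising odds also hold in the logit model $p_{ik}(a)\propto\exp(c_{ka}+s_{ka}\theta_i)$ of Bock (1972), when the truth has the largest slope. As an example, take $x^*_k=1$ and three levels of skill with distributions
$$(0.1,\,0.2,\,0.7),\qquad(0.25,\,0.45,\,0.3),\qquad(0.35,\,0.55,\,0.1).$$
Answer 2 beats the truth at every level. It even gains more probability than the truth from the lowest level to the highest.

Isotonic accuracy alone would not be enough. Suppose that $L=3$, that the truth always has probability $1/3$, and that each $p_{ik}$ puts the remaining mass on one wrong answer chosen at random. The data are then independent of the labels.

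**Checks.** After seeing the data, a procedure may submit pairs $(k,a)$ to a verifier, who says whether $a=x_k^*$.

**Notation.** Define two $n\times dL$ matrices and the $n\times d$ accuracy matrix by
$$\Theta_{i,(k,a)}=p_{ik}(a),\qquad X_{i,(k,a)}=\lambda^{-1}\mathbf 1\{Y_{ik}=a\},\qquad Q_{ik}=p_{ik}(x_k^*).$$
Thus $\mathbb EX=\Theta$. We write $\Theta_i$ for a row and $\Theta_S$ for a set of rows. Vector norms are Euclidean unless specified. For $f\in\mathbb R^s$, let $\operatorname{var}(f)=\min_{t}\sum_i(f_i-t)^2$. Let $\mathcal D_s=\{1,2,4,\dots\}\cap[1,s/2]$. The letter $C$ denotes numerical constants. For $\delta\in(0,1)$, set $\psi=10^3\log(nd/\delta)$.

### 2.2. Error Measures

An error should be weighted by how clearly the task contradicts the chosen answer. Let
$$\ell_k(a)=\min\Big\{\sum_{i=1}^n\|p_{ik}-p_i'\|^2:\ (p'_i)\text{ compatible with }a\Big\},\qquad \mathcal L(\hat x)=\sum_{k=1}^d\ell_k(\hat x_k). \tag{2}$$
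We have $\ell_k(x^*_k)=0$. A wrong answer costs nothing only if it is itself compatible with the true distributions. In that case, even knowledge of these distributions and of the ranking could not exclude it.

In the binary isotonic model, the minimum for the wrong label is attained at $p'_i=(1/2,1/2)$. Hence $\mathcal L(\hat x)=\frac12\sum_{i,k}M_{ik}^2\mathbf 1\{\hat x_k\ne x^*_k\}$, which is the loss of Shah et al. (2020) and Pilliat (2025) up to scaling.

In general, $p'_i(a)$ in (2) is nondecreasing and at least $\kappa$. With Chebyshev's sum inequality, this gives
$$\ell_k(a)\ge\sum_i(\kappa-p_{ik}(a))_+^2,\qquad \ell_k(a)\ge\operatorname{var}(p_{\cdot k}(a))\ \text{ if $p_{\cdot k}(a)$ is nonincreasing}. \tag{3}$$

For two sets of workers of equal size, we use the pseudometric
$$\operatorname{dist}(S,S')=\min_{\phi:S\to S'\text{ bijective}}\Big(\sum_{i\in S}\|Q_i-Q_{\phi(i)}\|^2\Big)^{1/2}.$$

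## 3. Results

### 3.1. Recovering the Labels

The procedure **SAC** is defined in Section 4. It takes as input the matrix $X$ and a noise level $\rho$.

**Theorem 1 (Upper Bound)** *Assume that $1/\lambda\le n\le d$, and let $\rho=\psi^2d/\lambda$. Then **SAC** runs in time polynomial in $n$, $d$ and $\psi/\kappa$. It makes at most $(\psi/\kappa)^C$ checks, and none if $\Omega=1$. With probability at least $1-2\delta$,*
$$\mathcal L(\hat x)\le(\psi/\kappa)^C\,\frac d\lambda .$$

None of these bounds depends on $L$. If every wrong answer has $\ell_k(a)\ge\gamma n$, the fraction of wrong labels is at most $(\psi/\kappa)^C/(\gamma n\lambda)$. For fixed $\gamma$ and $\kappa$, polylogarithmically many answers per task then recover almost all labels, even if the plurality is always wrong.

Theorem 1 follows from a statement that makes no probabilistic assumption on the data.

**Theorem 2 (Stability)** *Let $\Theta$ follow the model, let $\rho\ge1$, and let $X$ be any matrix with $\|X-\Theta\|_{\rm op}^2\le\rho$. With the same number of checks, **SAC** satisfies $\mathcal L(\hat x)\le(\psi/\kappa)^C\rho$ with probability at least $1-\delta$ over its own randomness.*

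For instance, suppose that the true answer probabilities are only within a known operator distance $\Delta$ of a matrix $\Theta$ of the model. The loss relative to $\Theta$ is then at most $(\psi/\kappa)^C(d/\lambda+\Delta^2)$.

The following lower bounds hold even if a check reveals the whole label of the task.

**Theorem 3 (Lower Bounds)** *Assume that $1/\lambda\le n\le d$, and let $\epsilon=\min\{\kappa,\ \frac12-\kappa,\ \frac{\Omega-1}{2(\Omega+1)}\}$.*

*(a) Any procedure making at most $d/4$ checks has maximum risk at least $\kappa^2d/(324\lambda)$, even if it knows the ranking.*

*(b) Any procedure that chooses $g\le d/2-1$ tasks to check before seeing the data has maximum risk at least $\epsilon^2nd/(72(g+1))$.*

*(c) Let $H\in[2,n/4]$ be an integer and let $\rho=4\epsilon^2d/H$. There is a matrix $X$ with the following property. Any procedure making at most $\frac12\lfloor\log_H(n/4)\rfloor$ checks has expected loss at least $H\rho/64$ on $X$, for some instance of the model with $\|X-\Theta\|^2_{\rm op}\le\rho$.*

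By (a), Theorem 1 is minimax optimal up to logarithms for fixed $\kappa$. Next, $\epsilon>0$ exactly when the model allows a wrong answer to be more likely than the truth. By (b), the risk without checks is then of the trivial order $nd$. Gold questions fixed in advance reach the optimal rate only if their number is of order $n\lambda$, up to logarithms. By (c), the guarantee of Theorem 2 requires at least of order $\log n/\log\psi$ adaptive checks.

We have not optimized the powers of $\psi$ and $1/\kappa$. We also do not know whether a bounded number of adaptive checks suffices under independent noise. Finally, the estimator of Pilliat (2025) can abstain and is with high probability never wrong otherwise. **SAC** does not have this additional property.

### 3.2. Selecting the Best Workers

Selection needs less than rising odds. It is enough that, for some known $\Lambda\ge1$,
$$Q_1\le\dots\le Q_n\ \text{ entrywise},\qquad\|\Theta_i-\Theta_j\|\le\Lambda\|Q_i-Q_j\|\ \text{ for all }i,j. \tag{4}$$
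In words, accuracy is isotonic, and workers of similar accuracy make similar mistakes. The model satisfies (4) with $\Lambda=2/\kappa$, by Lemma 6 below.

**Theorem 4 (Selection)** *Assume (4) and $\|X-\Theta\|_{\rm op}^2\le\rho$, with $\rho\ge1$. Let $m\in[n]$. The procedure **Select**$(m)$ makes at most $C\Lambda^{20}\psi^6$ checks. If it is known that $Q_{ik}=\max_ap_{ik}(a)$ for all $i,k$, it makes none. With probability at least $1-\delta/n^2$, its output satisfies*
$$\operatorname{dist}\big(\hat S,\{n-m+1,\dots,n\}\big)^2\le C\Lambda^{16}\psi^6\rho .$$
*With all its comparisons reversed, it has the same guarantee for $\{1,\dots,m\}$.*

On open-ended tasks, weak workers may have no chance of guessing the truth. The floor $\kappa$ can be dropped if all wrong answers become less likely with skill. This covers workers who either know the answer or draw from an arbitrary task-specific distribution.

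**Corollary 5** *Assume that $1/\lambda\le n\le d$. In place of (1), assume that $p_{ik}(a)$ is nonincreasing in $i$ for all $a\neq x_k^*$. There is a polynomial-time procedure making at most $\psi^C$ checks such that, with probability at least $1-2\delta$,*
$$\sum_k\operatorname{var}(Q_{\cdot k})\,\mathbf 1\{\hat x_k\ne x_k^*\}\le\psi^C\,\frac d\lambda .$$

## 4. Select and Contrast (SAC) for Recovering the Labels

### 4.1. Selection

Set
$$\Gamma=\Lambda^2\psi,\qquad\eta=\frac1{600\Lambda^2\sqrt\Gamma},\qquad\nu=\frac{6\Lambda^2}{\eta^2},\qquad\mathcal E=576\,\Gamma\nu\psi\rho .$$
The procedure maintains a set $\hat S$ of accepted workers, a set $P$ of undecided workers and a radius $R$. We write $m'=m-|\hat S|$ for the current number of open seats.

**Algorithm 1: Select**$(m)$. Start from $\hat S=\emptyset$, $P=[n]$ and $R=\sqrt d$. Repeat the following round until $P$ is empty, then return $\hat S$.

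1. *Cluster.* Set $W=P$. While $|W|\eta^2R^2\ge2\mathcal E$, do the following.
   - Let $\tilde X$ be $X_W$ with all singular values at most $2\sqrt\rho$ set to zero.
   - Choose a row $z$ of $\tilde X$ that maximizes the size of $A=\{i\in W:\|\tilde X_i-z\|\le7\eta R\}$.
   - Record the cluster $A$ with center $z_A=z$, and remove $A$ from $W$.
2. *Clear the leftovers.* Add any $\min(|W|,m')$ workers of $W$ to $\hat S$, and remove all of $W$ from $P$.
3. *Compare.* Let $r=14\sqrt\Gamma\eta R$. Consider each unordered pair of clusters for which $w=z_A-z_B$ has $\|w\|\ge8\Lambda r$.
   - Draw $\lceil\Lambda^4\psi\rceil$ independent pairs $(k,a)$ with probabilities $w_{ka}^2/\|w\|^2$, and check them.
   - Add up $\operatorname{sign}(w_{ka})$ over the confirmed pairs. Declare $A\succ B$ if the sum is positive, and $B\succ A$ otherwise.
4. *Decide.* Apply the following rules to all clusters simultaneously.
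   - Accept $A$ if at most $m'$ workers of $P$ lie outside the clusters $B\prec A$.
   - Reject $A$ if the clusters $B\succ A$ contain at least $m'$ workers.

   Add the accepted clusters to $\hat S$. Remove the accepted and rejected clusters from $P$.
5. *Shrink.* Replace $R$ by $R/2$.

If $m'$ ever leaves $[0,|P|]$, or if a round creates more than $\nu\psi$ clusters, return an arbitrary set of size $m$. We will see that neither happens while the comparisons are correct.

When $Q_{ik}=\max_ap_{ik}(a)$, Step 3 needs no checks. Put $w^\vee_k=\max_a(z_A)_{ka}-\max_a(z_B)_{ka}$. Declare $A\succ B$ if the positive part of $w^\vee$ has a larger norm than its negative part, and $B\succ A$ otherwise.

### 4.2. Contrast

Suppose that a better group and a worse group have answer frequencies $\tau,\beta\in[0,1]^L$ on some task. We measure the evidence against the answer $a$ by
$$v(\tau,\beta,a)=\max_{b\in[L]}\ \max\Big\{\tau(b)\beta(a)-\tau(a)\beta(b),\ \ \kappa-\beta(a),\ \ \frac{\beta(b)}\Omega-\beta(a)\Big\}.$$
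The three terms correspond to the three conditions in (1). Taking $b=a$ shows that $v\ge0$.

**Algorithm 2: SAC.**

1. For each $m\in\mathcal D_n$, select the best $m$ and the worst $m$ workers by Algorithm 1, with $\Lambda=2/\kappa$. Use the version without checks if $\Omega=1$.
2. Average the rows of $X$ over these two sets, and clip the entries to $[0,1]$. Let $\hat\tau_{mk}$ and $\hat\beta_{mk}$ be the respective blocks for task $k$.
3. Return $\hat x_k\in\arg\min_a\hat V_k(a)$, where $\hat V_k(a)^2=\sum_{m\in\mathcal D_n}m\,v(\hat\tau_{mk},\hat\beta_{mk},a)^2$.

At most $nd$ columns of the data matrix are nonzero, and all answers that nobody gave to a task have the same score. The running time therefore does not depend on $L$.

### 4.3. Related Algorithms in the Literature

The comparison of the Frobenius and operator norms of isotonic matrices is central in Pilliat (2025), and Lemma 9(ii) extends it to (4). Splitting workers into accepted, rejected and undecided sets follows the trisections that Liu and Moitra (2020) and Pilliat et al. (2023) use with known labels. Voting among top workers appears in the WAN estimator of Shah et al. (2020). Step 1 of Algorithm 1 combines singular value thresholding (Chatterjee, 2015) with clustering under operator norm noise (Kumar and Kannan, 2010).

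Using a little trusted information to exploit an untrusted crowd is the idea of Steinhardt et al. (2016) and Charikar et al. (2017), who assume that a fraction of the sources is reliable. Here no worker needs to be reliable. Prelec et al. (2017) overturn wrong majorities by also asking workers to predict the answers of others. Chen et al. (2024) rank respondents from multiple-choice answers by a spectral method, with a guarantee in an ideal noiseless case.

## Appendix A. Proof of the Upper Bounds (Theorems 1 and 2, Corollary 5)

We deduce these results from Theorem 4, which is proved in Appendix B.

### A.1. Preliminaries

Let $f\in\mathbb R^s$ be monotone, with median $t$. Pairing $j$ with $s+1-j$, and grouping the indices $j$ dyadically, gives
$$\operatorname{var}(f)\le\sum_i(f_i-t)^2\le\sum_{j\le s/2}(f_{s+1-j}-f_j)^2\le\sum_{m\in\mathcal D_s}m\,(f_{s+1-m}-f_m)^2. \tag{5}$$
Let $g\in\mathbb R^n$ be nonnegative and nonincreasing. Since $\max\mathcal D_n>n/4$, the same grouping gives
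$$\sum_ig_i^2\le3\sum_{m\in\mathcal D_n}m\,g_m^2. \tag{6}$$
For a distribution $p$ and a nonzero vector $u\ge0$, the triangle inequality gives
$$\big\|u/\|u\|_1-p\big\|_1\le2\|u-p\|_1. \tag{7}$$

**Lemma 6** *If $p\preceq_ap'$, then $p(a)\le p'(a)$. If moreover $p'(a)\ge\kappa$, then $\|p-p'\|_1\le\frac2\kappa(p'(a)-p(a))$.*

**Proof** The first claim follows by summing the definition over $b$. Let $\theta=p(a)/p'(a)\le 1$. Then $p(b)\ge\theta p'(b)$ for all $b$. Hence $\|p-p'\|_1=2\sum_b(p'(b)-p(b))_+\le2(1-\theta)$. ∎

The next lemma is proved in Appendix C.

**Lemma 7** *If $1/\lambda\le n\le d$, then $\|X-\Theta\|_{\rm op}^2\le\psi^2d/\lambda$ with probability at least $1-\delta$, for arbitrary distributions $p_{ik}$.*

### A.2. Dyadic contrasts control the loss

For a sequence $p=(p_1,\dots,p_n)$ of distributions, let $\tau_m$ and $\beta_m$ be the averages of its last $m$ and its first $m$ terms. Put
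$$v_m=v(\tau_m,\beta_m,a),\qquad V(p,a)^2=\sum_{m\in\mathcal D_n}m\,v_m^2 .$$
The relation $\preceq_a$ is preserved by convex combinations on either side. Thus $V(p,a)=0$ if $p$ is compatible with $a$. On $[0,1]^L$, we also have
$$|v(\tau,\beta,a)-v(\tau',\beta',a)|\le2\|\tau-\tau'\|_\infty+2\|\beta-\beta'\|_\infty. \tag{8}$$

**Lemma 8** *For every task $k$ and answer $a$, we have $\ell_k(a)\le C\psi^2\kappa^{-12}\,V(p_{\cdot k},a)^2$.*

**Proof** Write $x=x_k^*$ and assume $a\ne x$. Let $D(p,p')=(\sum_i\|p_i-p'_i\|_1^2)^{1/2}$. By (8), the Cauchy–Schwarz inequality and $|\mathcal D_n|\le\psi$,
$$|V(p,a)-V(p',a)|\le4\sqrt\psi\,D(p,p').$$
Starting from $p^0=p_{\cdot k}$, we construct $p^1,p^2,p^3$ such that $p^3$ is compatible with $a$ and
$$D(p^s,p^{s+1})\le4\kappa^{-2}\,V(p^s,a),\qquad s=0,1,2. \tag{9}$$
It follows that $V(p^{s+1},a)\le17\sqrt\psi\,\kappa^{-2}V(p^s,a)$. Hence $\sqrt{\ell_k(a)}\le D(p^0,p^3)\le C\psi\kappa^{-6}V(p^0,a)$, as claimed. In each step below, $v_m$ refers to the sequence being modified.

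**Step 1: Rising odds.** Let $q_i=p^0_i(x)\ge\kappa$ and $\omega_i=p_i^0(a)/q_i$. The sequence $\omega$ is nonincreasing. Let $t$ be its median. Let $u_i$ be $p^0_i$ with its $a$-th entry replaced by $tq_i$, and set $p^1_i=u_i/\|u_i\|_1$.

The entries $a$ and $x$ are now proportional, so $p_i^1\preceq_ap_j^1$ for all $i<j$. By (7), $\|p^1_i-p_i^0\|_1\le2|\omega_i-t|$. Taking $b=x$ in the definition of $v$ gives
$$v_m\ge\frac1{m^2}\sum_{i\le m}\ \sum_{j>n-m}q_iq_j(\omega_i-\omega_j)\ge\kappa^2(\omega_m-\omega_{n+1-m}).$$
Now (5) gives (9) for $s=0$.

**Step 2: The floor.** The sequence $f_i=p^1_i(a)$ is nondecreasing, by Lemma 6. If $f_1\ge\kappa$, set $p^2=p^1$. Otherwise, let $j$ be the last index with $f_j<\kappa$. Let $p^1_{n+1}$ be the point mass at $a$, which is above every distribution for $\preceq_a$. Let $p^\circ$ be the convex combination of $p_j^1$ and $p_{j+1}^1$ with $p^\circ(a)=\kappa$. Then $p^1_i\preceq_ap^\circ\preceq_ap^1_{i'}$ for $i\le j<i'$.

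Define $p^2$ by replacing $p_1^1,\dots,p_j^1$ by $p^\circ$. It satisfies the first two conditions of (1). By Lemma 6, $\|p_i^2-p_i^1\|_1\le\frac2\kappa(\kappa-f_i)_+$. Since $\beta_m(a)\le f_m$, we have $(\kappa-f_m)_+\le v_m$. Now (6) gives (9) for $s=1$.

**Step 3: Bounded odds.** The odds $o_i(b)=p_i^2(b)/p_i^2(a)$ are nonincreasing in $i$. So is $g_i=\max_b(o_i(b)-\Omega)_+$. Let $u_i(b)=\min\{p^2_i(b),\Omega p_i^2(a)\}$ and $p^3_i=u_i/\|u_i\|_1$. The new odds are $\min\{o_i(b),\Omega\}$, and $p_i^3(a)\ge p_i^2(a)$. Thus $p^3$ is compatible with $a$.

We have $p^2_i(a)\le p^2_i(b)$ whenever $o_i(b)>\Omega$. Therefore
$$\|u_i-p_i^2\|_1\le g_i\sum_{b:\,o_i(b)>\Omega}p_i^2(a)\le g_i .$$
If $g_m>0$ and $b$ attains it, then
$$v_m\ge\frac1{m\Omega}\sum_{i\le m}p_i^2(a)\,(o_i(b)-\Omega)\ge\kappa^2g_m .$$
Now (7) and (6) give (9) for $s=2$. ∎

### A.3. Conclusion of the proofs

**Proof of Theorem 2** Condition (4) holds with $\Lambda=2/\kappa$, by Lemma 6. With probability at least $1-\delta$, the bound of Theorem 4 holds in all $2|\mathcal D_n|\le n^2$ calls to **Select**. Together, these calls make at most $C\Lambda^{20}\psi^7$ checks.

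Let $\hat S$ be a selected set of size $m$, and let $S$ be its target. Then
$$\Big\|\sum_{i\in\hat S}X_i-\sum_{i\in S}\Theta_i\Big\|\le\sqrt{m\rho}+\sqrt m\,\Lambda\operatorname{dist}(\hat S,S).$$
The first term comes from the operator norm, so $\hat S$ may depend on $X$. Let $\tau_{mk},\beta_{mk}$ be the true averages for task $k$, and put
$$e_k^2=8\sum_{m\in\mathcal D_n}m\big(\|\hat\tau_{mk}-\tau_{mk}\|^2+\|\hat\beta_{mk}-\beta_{mk}\|^2\big).$$
Clipping can only reduce these errors. Hence
$$\sum_ke_k^2\le C\Lambda^{18}\psi^7\rho. \tag{10}$$
By (8), $|\hat V_k(a)-V(p_{\cdot k},a)|\le e_k$ for all $a$. Since $V(p_{\cdot k},x_k^*)=0$, it follows that $V(p_{\cdot k},\hat x_k)\le2e_k$. Lemma 8 and (10) give $\mathcal L(\hat x)\le C\kappa^{-30}\psi^9\rho$. ∎

Theorem 1 follows from Theorem 2 and Lemma 7.

**Proof of Corollary 5** Here $\|p_{ik}-p_{jk}\|_1=2|Q_{ik}-Q_{jk}|$, so (4) holds with $\Lambda=2$. Run the first two steps of **SAC** with checks, with this $\Lambda$ and with $\rho=\psi^2d/\lambda$. Let $\hat x_k$ maximize
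$$\hat U_k(a)=\Big(\sum_{m\in\mathcal D_n}m\,\big(\hat\tau_{mk}(a)-\hat\beta_{mk}(a)\big)_+^2\Big)^{1/2}.$$
The same expression $U_k(a)$ with the true averages vanishes for every wrong $a$. By (5), $U_k(x^*_k)^2\ge\operatorname{var}(Q_{\cdot k})$. Since $|\hat U_k-U_k|\le e_k$, an error on task $k$ forces $\operatorname{var}(Q_{\cdot k})\le4e_k^2$. We conclude by (10) and Lemma 7. ∎

## Appendix B. Proof of Theorem 4

### B.1. Geometry of the workers

**Lemma 9** *Assume (4), and let $S\subset[n]$.*

*(i) Suppose that the rows $\Theta_i$, $i\in S$, lie in a ball of radius $R$. Then $S$ splits into at most $1+4\Lambda^2/\eta^2$ groups, each with rows of diameter at most $\eta R$.*

*(ii) For every vector $z$, we have $\|\Theta_S-\mathbf 1z^T\|_F^2\le\Gamma\,\|\Theta_S-\mathbf 1z^T\|_{\rm op}^2$.*

**Proof** (i) Scan $S$ in increasing order. Open a new group whenever $Q_i$ is at distance more than $\eta R/\Lambda$ from the row of $Q$ that opened the current group. By monotonicity and (4), each group has diameter at most $\eta R$ in $\Theta$. The increments of $Q$ between successive openers are nonnegative vectors. The sum of their squared norms is thus at most the squared norm of their sum, which is at most $4R^2$. This bounds the number of groups.

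(ii) Let $s=|S|\geq 1$ and $G=\Theta_S-\mathbf 1z^T$. By (4),
$$\|G\|_F^2=\frac{\|G^T\mathbf 1\|^2}s+\frac1{2s}\sum_{i,j\in S}\|\Theta_i-\Theta_j\|^2\le\|G\|_{\rm op}^2+\Lambda^2\sum_k\operatorname{var}\big((Q_{ik})_{i\in S}\big).$$
For $m\in\mathcal D_s$, let $u_m$ equal $(2m)^{-1/2}$ on the best $m$ workers of $S$, $-(2m)^{-1/2}$ on the worst $m$, and zero elsewhere. By (5), every nondecreasing $f$ has $\operatorname{var}(f)\le2\sum_m\langle u_m,f\rangle^2$. Each $u_m$ is a unit vector orthogonal to $\mathbf 1$, so $Q_S^Tu_m$ is a subvector of $G^Tu_m$. Therefore $\|G\|_F^2\le(1+2\Lambda^2\log_2n)\|G\|^2_{\rm op}$. ∎

### B.2. Analysis of one round

We show that, while all comparisons are correct, each round starts with $0\le m'\le|P|$ and with a point $c$ such that
$$\sum_{i\in P:\ \|\Theta_i-c\|>R}\|\Theta_i-c\|^2\le\mathcal E. \tag{11}$$
This holds initially with $c=0$, because $\|\Theta_i\|^2\le d$. Call the workers in the sum (11) *far*.

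Let $S^\dagger$ be the union of $\hat S$ and the best $m'$ workers of $P$. This set is the target at the start and the output at the end. We bound how far it moves in a round that starts with (11).

**Step 1: There are few clusters.** Consider an iteration of the clustering loop, so that $|W|\eta^2R^2\ge2\mathcal E$. Write $\tilde X=X_W\Pi$, where $\Pi$ is an orthogonal projector of rank $N$. By Weyl's inequality, $\Theta_W$ has at least $N$ singular values above $\sqrt\rho$.

Apply Lemma 9(i) to the workers of $W$ that are not far. Replace each of their rows by the first row of its group, and each far row by $c$. This approximates $\Theta_W$ by a matrix of rank at most $\nu$, with squared Frobenius error at most $|W|\eta^2R^2+\mathcal E$. By the Eckart–Young theorem and $\nu\rho\le\mathcal E$,
$$\|(X_W-\Theta_W)\Pi\|_F^2\le N\rho\le\nu\rho+|W|\eta^2R^2+\mathcal E\le2|W|\eta^2R^2 .$$
So at most $2|W|/9$ workers have $\|\tilde X_i-\Theta_i\Pi\|>3\eta R$. At most $\mathcal E/R^2\le\eta^2|W|/2$ workers are far. The others make up at least half of $W$, and some group contains at least $|W|/(2\nu)$ of them. Their rows in $\tilde X$ are within $7\eta R$ of each other.

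The extracted cluster therefore has $|A|\ge|W|/(2\nu)$. It follows that the round creates at most $2\nu\log n+1\le\nu\psi$ clusters.

**Step 2: Misplaced workers cost little.** Call $i\in A$ *regular* if $\|\Theta_i-z_A\|\le r$, and a *stray* otherwise. Let $S$ be the set of strays of $A$, and let $F=\sum_{i\in S}\|\Theta_i-z_A\|^2\ge|S|r^2$.

Since $\|\tilde X-\Theta_W\|_{\rm op}\le3\sqrt\rho$, we have $\|\Theta_S-\mathbf 1z_A^T\|_{\rm op}\le3\sqrt\rho+7\eta R\sqrt{|S|}$. Lemma 9(ii) gives
$$F\le18\Gamma\rho+98\Gamma\eta^2R^2|S|=18\Gamma\rho+\tfrac12|S|r^2\le18\Gamma\rho+\tfrac12F .$$
Hence $F\le36\Gamma\rho$, whatever the value of $R$. Moreover, Step 1 gives $|A|r^2\ge196\,\Gamma\mathcal E/\nu>36\Gamma\rho$. So every cluster has a regular member.

For the analysis, give each stray the row of a regular member of its cluster, and move it next to that member in the ranking. This defines matrices $\Theta',Q'$ and a *modified order* on the clustered workers, for which (4) still holds. A stray's row moves by at most twice its distance to the center. Thus, over the clustered workers,
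$$\|\Theta-\Theta'\|_F^2\le4\cdot36\Gamma\rho\cdot\nu\psi=\mathcal E/4. \tag{12}$$

**Step 3: The comparisons are correct.** Let $w=z_A-z_B$ with $\|w\|\ge8\Lambda r$, and put $w^*=(w_{k,x_k^*})_k$. For regular $i\in A$ and $j\in B$, we have $\|w-(\Theta_i-\Theta_j)\|\le2r$. With (4), this gives
$$\|w^*-(Q_i-Q_j)\|\le\frac{\|w\|}{4\Lambda},\qquad\|Q_i-Q_j\|\ge\frac{3\|w\|}{4\Lambda}.$$
If $i>j$, then $Q_i-Q_j\ge0$. The positive and negative parts of $w^*$ then satisfy
$$\|w^*_+\|\ge\frac{\|w\|}{2\Lambda},\qquad\|w_-^*\|\le\frac{\|w\|}{4\Lambda}. \tag{13}$$
If $i<j$, the two parts exchange roles. Since $w^*$ does not depend on $(i,j)$, all regular pairs are ordered the same way. So one of the two clusters lies entirely above the other in the modified order. Say that it is $A$.

Each draw contributes a variable in $\{-1,0,1\}$ with mean $(\|w_+^*\|^2-\|w^*_-\|^2)/\|w\|^2\ge3/(16\Lambda^2)$. By Hoeffding's inequality, the comparison is wrong with conditional probability at most $e^{-\psi/57}$.

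If $Q_{ik}=\max_ap_{ik}(a)$, then $\|w^\vee-(Q_i-Q_j)\|\le2r$, because the maximum is 1-Lipschitz. So (13) holds for $w^\vee$, and the comparison without checks is always correct.

Assume from now on that all comparisons of the round are correct.

**Step 4: The set $S^\dagger$ moves little.** Consider first the clearing of the leftover set $W$, which satisfies $|W|R^2<2\mathcal E/\eta^2$. This operation preserves $0\le m'\le|P|$. Before and after it, $S^\dagger$ meets the clustered workers in an upper segment, and the sizes of these two segments differ by at most $|W|$. So at most $2|W|$ workers enter or leave $S^\dagger$. Match those who leave with those who enter. By (11), the squared distance travelled is at most
$$2\big(2|W|R^2+\mathcal E\big)\le9\mathcal E/\eta^2 .$$

Consider next the decisions. In the modified order, every accepted worker is among the best $m'$ of $P$, and no rejected worker is. So $0\le m'\le|P|$ is preserved, and the analogue of $S^\dagger$ for the modified order does not change.

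It remains to compare $S^\dagger$ with this analogue. Take any set of clustered workers. List it as $i_1,i_2,\dots$ in the true order and as $j_1,j_2,\dots$ in the modified order. Every column of $(Q_{i_t})_t$ and of $(Q'_{j_t})_t$ is sorted. The rearrangement inequality, applied to each column, gives $\sum_t\|Q_{i_t}-Q'_{j_t}\|^2\le\|Q-Q'\|_F^2$. By the triangle inequality and (12),
$$\Big(\sum_t\|Q_{i_t}-Q_{j_t}\|^2\Big)^{1/2}\le2\|Q-Q'\|_F\le\sqrt{\mathcal E}.$$
So $S^\dagger$ is within $\sqrt{\mathcal E}$ of its analogue, both before and after the decisions. Over the whole round, it moves by at most $3\sqrt{\mathcal E}/\eta+2\sqrt{\mathcal E}\le4\sqrt{\mathcal E}/\eta$.

**Step 5: The radius halves.** Take $P$ and $m'$ just before the decisions, and use the modified order. If $m'=0$, all clusters are rejected and there is nothing to prove. Otherwise, let $j^*$ be the $m'$-th best worker of $P$. Let $i$ belong to an undecided cluster $A$. We claim that $j^*$ lies weakly between $i$ and some worker $j$ whose cluster is $A$ or was not compared with $A$.

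- Suppose that $i$ is at or above $j^*$. As $A$ is not accepted, some $j$ below $j^*$ lies outside the clusters $B\prec A$. Being below $i$, it is not in a cluster $B\succ A$ either.
- Suppose that $i$ is below $j^*$. As $A$ is not rejected, some $j$ at or above $j^*$ lies outside the clusters $B\succ A$. Being above $i$, it is not in a cluster $B\prec A$ either.

This proves the claim, and it gives $\|\Theta'_i-\Theta'_j\|\le8\Lambda r+2r\le10\Lambda r$. Set $c'=\Theta'_{j^*}$. By (4) and monotonicity,
$$\|\Theta_i'-c'\|\le\Lambda\|Q'_i-Q'_{j^*}\|\le\Lambda\|Q'_i-Q'_j\|\le10\Lambda^2r\le R/4 .$$
Consequently, $\|\Theta_i-c'\|>R/2$ implies $\|\Theta_i-c'\|\le2\|\Theta_i-\Theta'_i\|$. By (12), the invariant (11) holds in the next round, with center $c'$, radius $R/2$ and the same $\mathcal E$.

### B.3. Conclusion of the proof

Once $nR^2<1$, no cluster is formed and $P$ is emptied. There are therefore at most $\log_2(nd)+2\le\psi$ rounds, each with at most $n^2$ comparisons. Since $e^{-\psi/57}\le(\delta/(nd))^{17}$, all comparisons are correct with probability at least $1-\delta/n^2$.

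On this event, the triangle inequality bounds the squared distance from the output to the target by
$$16\psi^2\mathcal E/\eta^2\le C\Lambda^{16}\psi^6\rho .$$
The number of checks is at most $\psi(\nu\psi)^2\lceil\Lambda^4\psi\rceil\le C\Lambda^{20}\psi^6$.

The direction of the ranking matters only in identifying the outcome of a comparison in Step 3. Reversing the comparisons therefore selects the worst workers, with the same bounds. ∎

## Appendix C. Proof of Lemma 7

We use the following consequence of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Let $G_k$ be independent positive semidefinite $n\times n$ matrices with $\|G_k\|_{\rm op}\le b$ and $\|\sum_k\mathbb EG_k\|_{\rm op}\le\mu$. Then, for $t\ge\mu$,
$$\mathbb P\Big(\Big\|\sum_kG_k\Big\|_{\rm op}\ge t\Big)\le n\,(e\mu/t)^{t/b}.$$

Let $Z_k$ be the $n\times L$ block of $X-\Theta$ for task $k$, so that $(X-\Theta)(X-\Theta)^T=\sum_kZ_kZ_k^T$. The rows of $Z_k$ are independent and centered. Hence $\mathbb EZ_kZ_k^T$ is diagonal, with entries at most $1/\lambda$.

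Let $N_k$ be the number of answers to task $k$. Since $n\lambda\ge1$, the scalar Chernoff bound gives $\mathbb P(N_k>\psi n\lambda)\le2^{-\psi}$. Also, $\|Z_k\|_F^2\le2N_k/\lambda^2+2n$.

Apply the inequality to $G_k=Z_kZ_k^T\mathbf 1\{N_k\le\psi n\lambda\}$, with $b=4\psi n/\lambda$, $\mu=d/\lambda$ and $t=\psi^2d/\lambda$. Since $n\le d$, the total probability of failure is at most $d\,2^{-\psi}+ne^{-\psi/4}\le\delta$. ∎

## Appendix D. Proof of the Lower Bounds (Theorem 3)

All three constructions use only the answers 1 and 2. By (3), any other answer costs at least $n\kappa^2$, which exceeds each cost per error stated below. We also use $\lfloor n/2\rfloor\lceil n/2\rceil/n\ge2n/9$.

**(a)** Draw the labels independently and uniformly in $\{1,2\}$. Let $\alpha=\kappa/(3\sqrt{n\lambda})$. Workers $i\le n/2$ have accuracy $1/2$, and the others have accuracy $1/2+\alpha$. By (3), each error costs at least $2n\alpha^2/9=2\kappa^2/(81\lambda)$.

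Let $P_1,P_2$ be the laws of the data of one task under the two labels. Their Kullback–Leibler divergence is at most $16n\lambda\alpha^2\le4/9$. By Pinsker's inequality, their total variation distance is below $1/2$. We can thus write $P_x=\frac12P_0+\frac12P_x'$, where $P_0$ does not depend on $x$.

Call a task *blank* if its data are drawn from $P_0$. Given the data, the set of blank tasks and the results of the checks, the labels of the unchecked blank tasks are still uniform. There are at least $d/2-d/4$ such tasks in expectation. The expected number of errors is therefore at least $d/8$, which proves (a).

**(b)** Let $s=\lfloor d/(2g+2)\rfloor\ge d/(4g+4)$. By averaging over all sets of size $s$, there is a set $K$ of $s$ tasks that the checks miss with probability at least $1/2$.

Outside $K$, let the label be 1 and let both answers have probability $1/2$. On $K$, let answer 1 have probability $1/2-\epsilon$ for $i\le n/2$, and $1/2+\epsilon$ otherwise. These distributions satisfy the model in two ways: with the given ranking and label 1 on $K$, or with the reversed ranking and label 2 on $K$.

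The two instances cannot be distinguished unless a task of $K$ is checked. Under one of them, the expected number of errors on $K$ is thus at least $s/4$. By (3), each error costs at least $2n\epsilon^2/9$. This proves (b).

**(c)** Let $J=\lfloor\log_H(n/4)\rfloor$. Take disjoint groups of workers $A_1,\dots,A_J$ with $|A_j|=H^j$. Together they contain at most $n/2$ workers. Take disjoint sets of tasks $K_1,\dots,K_J$, each of size $\lfloor d/J\rfloor$, and put $\epsilon_j=\epsilon H^{-j/2}$.

Draw independent uniform signs $\sigma_j$. Place $A_j$ at the top of the ranking if $\sigma_j=+1$ and at the bottom otherwise, with smaller groups closer to the extremes. On $K_j$, let the label be 1 if $\sigma_j=+1$, and 2 otherwise. Give answer 1 probability $1/2+\epsilon_j$ on $A_{j'}\times K_j$, for every $j'\le j$ with $\sigma_{j'}=\sigma_j$. All other distributions are uniform on $\{1,2\}$, and all other labels equal 1. This defines an instance $\Theta^\sigma$ of the model.

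Let $X$ be defined in the same way, but with the perturbation only on the blocks $A_j\times K_j$. It does not depend on $\sigma$, and
$$\|X-\Theta^\sigma\|_{\rm op}^2\le\|X-\Theta^\sigma\|_F^2\le\sum_j|K_j|\cdot2H^{j-1}\cdot2\epsilon_j^2\le\rho .$$
By (3), an error on $K_j$ costs at least $H^j\epsilon_j^2/2=\epsilon^2/2$. Each check reveals at most one sign, so at least $J/2$ signs remain uniform. The expected loss, averaged over $\sigma$, is at least
$$\frac J2\cdot\frac d{2J}\cdot\frac12\cdot\frac{\epsilon^2}2=\frac{H\rho}{64}. \qquad ∎$$
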